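# Domain-Invariant Components beyond the Mean: An Approximation Scheme and Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domain-Invariant Component Analysis (DICA) seeks features that have the same distribution in every domain, but the quantity it minimizes compares only their means. We study how much more invariance an efficient algorithm can enforce. When means and second moments are compared, we minimize the resulting nonconvex objective to additive error $\varepsilon$ in time $2^{O(1/\varepsilon)}$ times a polynomial in the input size. This holds in any dimension and for any number of domains, provided the number of features is fixed, the label term is bounded, and each domain's second moments are at most a constant times the pooled ones. Under Gap-ETH, the order of the exponent is optimal. When moments up to any fixed order $p\ge3$ are compared, no running time of the form $f(\varepsilon)\cdot\mathrm{poly}$ is possible unless FPT = W[1]. For every bounded continuous characteristic kernel, attaining some constant additive error in the supervised objective is NP-hard, already for two domains and one feature.

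## 1. Introduction

A feature is invariant if its distribution does not depend on the domain. Suppose that, as in Blanchard et al. (2011), we have cell measurements from $N$ patients and want a score on which one threshold can serve them all. Equal means are not enough. If the score is twice as spread out in one patient as in another, the threshold may select very different fractions of their cells.

Muandet, Balduzzi and Schölkopf (2013) measure the dissimilarity of domains by the *distributional variance*, the variance of their kernel mean embeddings. For a characteristic kernel, it vanishes exactly when the domains coincide. Their algorithm, DICA, extracts $m$ features that keep this variance small while retaining information about the label.

After the features are extracted, however, the variance is computed with the *linear* kernel on $\mathbb R^m$ (their Eqs. (5) and (6)). This choice turns DICA into an eigenvalue problem, and it also means that only the feature means are matched. We ask how far the linear kernel can be upgraded before the optimization becomes intractable.

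### 1.1. Overview.

The table gives the time needed for additive error $\varepsilon$. The number of features is fixed, and so is a parameter $\Lambda$, defined in §2.2, that bounds the second moments and the label term.

| Kernel on the features | Running time | Assumption for the lower bound |
|---|---|---|
| Linear, as in DICA | polynomial | |
| Quadratic | $2^{O(1/\varepsilon)}\,\mathrm{poly}$, but not $2^{o(1/\varepsilon)}\,\mathrm{poly}$ | Gap-ETH |
| Polynomial of degree $p\ge3$ | not $f(\varepsilon)\,\mathrm{poly}$ for any computable $f$ | FPT $\ne$ W[1] |
| Bounded, continuous and characteristic, with labels | not polynomial for some constant $\varepsilon$ | P $\ne$ NP |

Our main result is the second row. Matching second moments requires approximately solving a system of quadratic equations, and we show that the exponential part of the cost depends on neither the number of equations nor the number of unknowns. The last two rows show that this guarantee does not extend to higher moments or to full distributions.

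### 1.2. Related work.

The weakness of mean matching is well known, and several methods go beyond it. Stationary subspace analysis (von Bünau et al., 2009) matches means and covariances. Baktashmotlagh et al. (2013) and Lee et al. (2022) minimize a Gaussian-kernel discrepancy between projected samples by local optimization. In fair PCA, Olfat and Aswani (2019) treat covariances by a semidefinite relaxation, and Kleindessner et al. (2023) by a spectral heuristic. To our knowledge, none of these methods has a global additive guarantee.

Gu et al. (2025) prove that it is NP-hard to find a set of variables with invariant regression coefficients. Tantipongpipat et al. (2019) prove NP-hardness of balancing PCA objectives across many groups. Neither problem asks for equal feature distributions.

The closest algorithmic work concerns quadratic systems. Barvinok (1993) decides feasibility in polynomial time for a fixed number of equations. Barvinok (2020) gives a quasi-polynomial test that separates sparse systems with many near-solutions from those far from solvable. Barvinok and Rudelson (2021) give a sufficient condition for solvability that involves $\|\sum_iA_i^2\|$, a quantity we also use. We know of no earlier approximation scheme with our running time for an unrestricted number of equations.

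Our algorithm borrows three ideas.

- Relaxations become easier to round once their correlations are reduced (Barak et al., 2011, 2017; see also Eldan, 2020).
- A small leading eigenspace can be searched exhaustively (Arora et al., 2015).
- A semidefinite program can return either a good solution or a direction in which to move a trial center, as in robust mean estimation (Cheng et al., 2019).

The new step charges the cost of enumeration to the progress made toward an unknown optimum. This yields the exponent $1/\varepsilon$ with no logarithmic loss.

## 2. Invariant Components of Higher Order

Let $\mathbb P^1,\dots,\mathbb P^N$ be the empirical distributions of the training domains, and let $\bar{\mathbb P}$ be their average, the *pooled* distribution. We write $\operatorname{avg}_i$ for the average over $i$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

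As in DICA, candidate features lie in the span of the centered training points in a reproducing kernel Hilbert space $\mathcal H$. To fix their scale, we give this span the inner product
$$\operatorname{Cov}_{\bar{\mathbb P}}(b,b')+\lambda\langle b,b'\rangle_{\mathcal H},\qquad\lambda\ge0.$$
In an orthonormal basis, the input becomes a vector $X\in\mathbb R^d$ with pooled mean zero and pooled covariance at most $I$. A *transformation* is a matrix $U\in\mathbb R^{d\times m}$ with $U^\top U=I$. When $\lambda=0$, the features $U^\top X$ are uncorrelated and have unit pooled variance.

### 2.1. Objective.

**Definition 1.** Let $\kappa$ be a kernel on $\mathbb R^m$, and let $\mu_i=\mathbb E_{\mathbb P^i}\,\kappa(U^\top X,\cdot)$. The distributional variance of $U$ is
$$\mathbb V_\kappa(U)=\operatorname{avg}_i\big\|\mu_i-\operatorname{avg}_j\mu_j\big\|_{\mathcal H_\kappa}^2 .$$
For $\kappa(z,z')=(1+\langle z,z'\rangle)^p$, we write $\mathbb V_p$.

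Given a symmetric matrix $M$, we minimize
$$J_\kappa(U)=\mathbb V_\kappa(U)-\operatorname{tr}(U^\top MU)\tag{1}$$
over transformations. In the supervised case, $M$ is a multiple of the inverse-regression covariance $\operatorname{Cov}(\mathbb E[X|Y])$, which has norm at most one. A quadratic complexity penalty can also be absorbed into $M$.

The term $\operatorname{tr}(B^\top KQKB)$ in DICA is $\mathbb V_1$. DICA combines its terms in a ratio, whereas (1) is the corresponding penalized form. For the linear kernel, (1) is again an eigenvalue problem.

### 2.2. Second-Order Distributional Variance

Put $\tilde X=(1,X)$ and $\tilde U=\operatorname{diag}(1,U)$. Let $S_i=\mathbb E_{\mathbb P^i}\tilde X\tilde X^\top$, $\bar S=\operatorname{avg}_iS_i$ and $A_i=S_i-\bar S$. Then
$$\mathbb V_2(U)=\operatorname{avg}_i\|\tilde U^\top A_i\tilde U\|_F^2 .\tag{2}$$
Define
$$\sigma^2=\|\operatorname{avg}_iA_i^2\|,\qquad\Lambda=\max\{1,\sigma^2,\|M\|\}.$$
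If $S_i\preceq\rho\bar S$ for all $i$, then $\sigma^2\le\rho$, because
$$\operatorname{avg}_iA_i^2\preceq\operatorname{avg}_iS_i^2\preceq\rho\bar S\preceq\rho I.$$
This condition holds whenever each domain has density at most $\rho$ with respect to $\bar{\mathbb P}$. It always holds with $\rho=N$.

**Theorem 1.** *For every $\varepsilon\in(0,1]$, a deterministic algorithm finds a transformation $\hat U$ with*
$$J_2(\hat U)\le\min_UJ_2(U)+\varepsilon$$
*in time $2^{O(\Lambda m^3/\varepsilon)}$ times a fixed polynomial in the input size.*

### 2.3. Formulation of the Algorithm

**The relaxation.** Write $u=\operatorname{vec}U$. We replace $(u,uu^\top)$ by a pair $(w,W)$ in the compact convex set
$$\mathcal K=\{(w,W):W\succeq ww^\top,\ \operatorname{tr}W_{ab}=\mathbf 1[a=b]\},$$
where $W_{ab}$ are the $d\times d$ blocks of $W$. Both $\tilde U^\top A_i\tilde U$ and $\operatorname{tr}(U^\top MU)$ are affine in $(u,uu^\top)$. Substituting $(w,W)$ in (1) and (2) therefore gives a convex function $\mathcal J$ with $\mathcal J(u,uu^\top)=J_2(U)$. Let $\mathcal K_\ell$ be the subset of $\mathcal K$ on which $\mathcal J\le\ell$.

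**Testing a center.** We will show that $(w,W)$ can be rounded whenever $W-ww^\top$ has small operator norm, even if its trace is large. To find such a pair, take a center $z\in\mathbb R^{dm}$ and define
$$C_z(w,W)=W-wz^\top-zw^\top+zz^\top=(W-ww^\top)+(w-z)(w-z)^\top .$$
This matrix is affine in $(w,W)$, so the minimax theorem gives
$$\min_{\mathcal K_\ell}\lambda_{\max}(C_z)=\max_{\Pi\succeq0,\ \operatorname{tr}\Pi=1}\ \min_{\mathcal K_\ell}\operatorname{tr}(\Pi C_z).$$
Solving both sides to accuracy $\delta/2$ produces one of two outcomes:

- **(a)** a pair $(w,W)\in\mathcal K_\ell$ with $W-ww^\top\preceq2\delta I$;
- **(b)** a matrix $\Pi\succeq0$ of trace one with $\operatorname{tr}(\Pi C_z)\ge\delta$ throughout $\mathcal K_\ell$.

In case (b), the leading eigenvectors of $\Pi$ indicate where to move the center.

> **Algorithm 1.** Set $\delta=\varepsilon/(1000\Lambda(m+1)^2)$. For each multiple $\ell$ of $\varepsilon/4$ with $|\ell|\le(2m+2)\Lambda$ and $\mathcal K_\ell\neq\emptyset$, run the following search from $z=0$.
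>
> 1. Test the center $z$.
> 2. In case (a), round $(w,W)$ by Lemma 7 and record the result.
> 3. In case (b), let $v_1,v_2,\dots$ be orthonormal eigenvectors of $\Pi$, ordered by decreasing eigenvalue. A *move* consists of $1\le k\le dm$ and $n\in\mathbb Z^k$. It costs $k+\|n\|_1$ and leads to the center $z+\sqrt\delta\sum_{j\le k}n_jv_j$. Recurse on every move that keeps the total cost of the current path at most $4m/\delta$.
>
> Output the recorded transformation with the smallest $J_2$.

### 2.4. Relations to Other Problems

The proof of Theorem 1 uses only the symmetry of the $A_i$ and the value of $\sigma$. It therefore applies to general quadratic systems. Given symmetric matrices with $\|Q_i\|\le1$ and targets $y_i\in[-1,1]$, we can minimize
$$\operatorname{avg}_i(u^\top Q_iu-y_i)^2$$
over the unit sphere to additive error $\varepsilon$ in time $2^{O(1/\varepsilon)}\,\mathrm{poly}$. To do so, take $m=1$, $M=0$ and $A_i=\operatorname{diag}(0,Q_i-y_iI)$.

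### 2.5. Lower Bounds

All lower bounds use the linear input kernel, $\lambda=0$ and $m=1$. A *unit feature* is then a linear function of the input with pooled variance one. Minima below are taken over unit features. In Theorems 2 and 4 and Corollary 3, there are no labels and $M=0$.

Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) concerns 3CNF formulas with $n$ variables and $O(n)$ clauses. It asserts that, for some $c,\eta>0$, no $O(2^{cn})$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates an $\eta$ fraction of the clauses.

**Theorem 2.** *There is $c>0$ such that, for domains on $\mathbb R^d$ with densities in $[\frac12,\frac32]$ with respect to $\bar{\mathbb P}$, it is NP-hard to distinguish the following cases:*

1. *some unit feature has the same distribution in every domain;*
2. *every unit feature has $\mathbb V_2\ge c/d$.*

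*Under Gap-ETH, no algorithm minimizes $\mathbb V_2$ on such domains to additive error $\varepsilon$ in time $2^{o(1/\varepsilon)}\,\mathrm{poly}$.*

These instances have $\Lambda\le3/2$, so under Gap-ETH the exponent in Theorem 1 has the optimal order in $\varepsilon$. The two theorems also apply to a characteristic kernel when the domains are centered Gaussians, as in the synthetic experiment of Muandet et al.

**Corollary 3.** *Let $\kappa(z,z')=e^{-(z-z')^2/2}$. Let the domains be centered Gaussians, given by covariance matrices that are each at most twice their average. Then $\min\mathbb V_\kappa=0$ can be distinguished from $\min\mathbb V_\kappa\ge\varepsilon$ in time $2^{O(1/\varepsilon)}\,\mathrm{poly}$. Under Gap-ETH, this cannot be done in time $2^{o(1/\varepsilon)}\,\mathrm{poly}$.*

Third moments change the picture, even when high moments are bounded.

**Theorem 4.** *Fix $p\ge3$ and an even $q\ge p$. Unless FPT = W[1], no algorithm distinguishes $\min\mathbb V_p=0$ from $\min\mathbb V_p\ge\varepsilon$ in time $f(\varepsilon)\,\mathrm{poly}$, for any computable $f$. This holds even if $\Lambda\le3/2$ and every unit feature has $q$-th moment at most a constant $C_q$ in every domain.*

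Finally, we turn to the original goal of finding a feature that is invariant in distribution and preserves the label. For a unit feature $b$, let $R(b)=\operatorname{Var}(\mathbb E[b(X)|Y])\in[0,1]$ be its inverse-regression score under $\bar{\mathbb P}$.

**Theorem 5.** *Fix a bounded continuous characteristic kernel $\kappa$ on $\mathbb R$, an integer $q\ge2$ and $\gamma\in(0,\frac12)$. There is $\varepsilon>0$ such that, for two domains with binary labels, it is NP-hard to distinguish the following cases:*

1. *some unit feature $b$ has the same distribution in both domains, satisfies $Y=\operatorname{sign}b(X)$, and has $R(b)\ge1-\gamma$;*
2. *every unit feature with $R(b)\ge\gamma$ has $\mathbb V_\kappa\ge\varepsilon$.*

*This holds even if the domains share a deterministic labeling rule, have the same moments up to order $q$, and have densities in $[\frac12,\frac32]$ with respect to $\bar{\mathbb P}$.*

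Take $\gamma=1/4$ and $M=\varepsilon\operatorname{Cov}(\mathbb E[X|Y])$. The minimum of (1) is at most $-3\varepsilon/4$ in the first case and at least $-\varepsilon/4$ in the second. Approximating it to within the constant $\varepsilon/5$ is therefore NP-hard. On these instances, every feature is exactly invariant to order $q$, so the invariance term of DICA vanishes identically.

## 3. A Toy Example

The following example shows why the relaxation alone is insufficient. Take four centered Gaussian domains in $\mathbb R^2$, with covariances
$$I\pm\tfrac12\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad I\pm\tfrac12\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Every $u=(\cos\theta,\sin\theta)$ has $\mathbb V_1=0$ and $\mathbb V_2=(\cos^22\theta+\sin^22\theta)/8=1/8$. Thus no feature is invariant, although the relaxation has value zero at $(0,I/2)$.

Now let each domain consist of $r\ge2$ independent copies $X^{(1)},\dots,X^{(r)}$ of its Gaussian. The relaxation still has value zero, and now $(X^{(1)}_1+X^{(2)}_2)/\sqrt2$ is exactly invariant. The value of the relaxation cannot tell the two situations apart. As $r$ grows, however, its solution $(0,I/2r)$ has vanishing operator norm, which is the property that Algorithm 1 searches for.

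## 4. Conclusion and Discussion

For fixed $m$ and $\Lambda$, the invariance criterion of DICA can be strengthened from means to second moments while keeping a global guarantee. The cost is a factor $2^{O(1/\varepsilon)}$, whose exponent has optimal order under Gap-ETH. Under the stated complexity assumptions, no scheme with running time $f(\varepsilon)\,\mathrm{poly}$ exists for higher-degree polynomial kernels or, in the supervised case, for bounded continuous characteristic kernels.

These results concern optimization on the training domains and do not bound the error on unseen domains. The constants in Algorithm 1 are too large for direct use. We have not shown that the factor $m^3$ in its exponent is necessary. The instances of Theorem 5 have directions with large fourth moments, and we do not know whether that theorem holds under the moment condition of Theorem 4.

## Appendix A. Proof of Theorem 1

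**Lemma 6.** *The search at level $\ell$ tests at most $4^{4m/\delta+1}$ centers. If some transformation has $J_2(U)\le\ell$, then at least one test has outcome (a).*

*Proof.* Encode an integer $n_j$ by $|n_j|$ copies of its sign, followed by a comma if $j<k$ and a semicolon if $j=k$. This encodes each path injectively as a word over four letters, whose length is the cost of the path. The bound on the number of centers follows.

Let $u=\operatorname{vec}U$, so that $(u,uu^\top)\in\mathcal K_\ell$. Define the potential $\Phi(z)=\|u-z\|^2/\delta$, which starts at $\Phi(0)=m/\delta$.

Suppose that the test at $z$ has outcome (b). Let $\pi_1\ge\dots\ge\pi_{dm}$ be the eigenvalues of $\Pi$, set $\pi_{dm+1}=0$, and put $y_j=\langle v_j,u-z\rangle/\sqrt\delta$. Since $C_z(u,uu^\top)=(u-z)(u-z)^\top$, we have $\sum_j\pi_jy_j^2\ge1=\sum_j\pi_j$. Summation by parts gives
$$\sum_k(\pi_k-\pi_{k+1})\sum_{j\le k}(y_j^2-1)\ge0 .$$
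The weights are nonnegative and not all zero. Hence some $k$ satisfies $s:=\sum_{j\le k}y_j^2\ge k$.

For $j\le k$, let $n_j$ be an integer nearest to $y_j$. The move $(k,n)$ decreases $\Phi$ by
$$s-\sum_{j\le k}(y_j-n_j)^2\ge s-k/4\ge3s/4 .$$
Its cost is at most $k+\sqrt{ks}+k/2\le5s/2$, which is less than four times the decrease.

Since $\Phi\ge0$, a path consisting of such moves never exceeds the budget $4m/\delta$, so the search follows it. Every move costs at least one, so the path is finite. It can end only at an outcome (a). ∎

**Lemma 7.** *Given $(w,W)\in\mathcal K$ with $C=W-ww^\top\preceq2\delta I$, one can find in deterministic polynomial time a transformation $\hat U$ with*
$$J_2(\hat U)\le\mathcal J(w,W)+304\Lambda(m+1)^2\delta .$$

*Proof.* Let $\xi\in\{\pm1\}^{dm}$ have 4-wise independent uniform entries, drawn from a sample space of polynomial size (Alon et al., 1986). Define a random matrix $U$ by $\operatorname{vec}U=w+C^{1/2}\xi$. Its first two moments are $w$ and $W$.

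Take a polar decomposition $U=\hat U(U^\top U)^{1/2}$ with $\hat U^\top\hat U=I$. One exists even if $U$ is singular, because $m\le d$. It suffices to bound $\mathbb EJ_2(\hat U)$, since we can try every $\xi$. Put
$$Z=\operatorname{diag}(1,U),\quad\hat Z=\operatorname{diag}(1,\hat U),\quad G=Z^\top Z,\quad\Delta=G-I,\quad\tau=8(m+1)^2\delta .$$
Then $Z=\hat ZG^{1/2}$, and the constraints defining $\mathcal K$ give $\mathbb E\Delta=0$.

In Steps 1 and 2, let $(A_i)$ be any finite family of symmetric matrices with $\|\operatorname{avg}_iA_i^2\|\le s^2$. Write $\Theta_i=Z^\top A_iZ$ and $\hat\Theta_i=\hat Z^\top A_i\hat Z$. For such families we use the norm $\|\Theta\|_{\rm av}^2=\operatorname{avg}_i\|\Theta_i\|_F^2$.

*Step 1: fluctuations.* Each column of $Z$ has the form $z_a=w_a+F_a\xi$, where
$$\|F_a\|^2\le2\delta,\qquad\|w_a\|^2+\|F_a\|_F^2=1.$$
For symmetric $A$,
$$z_a^\top Az_b=w_a^\top Aw_b+\langle F_b^\top Aw_a+F_a^\top Aw_b,\xi\rangle+\xi^\top F_a^\top AF_b\,\xi .$$
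The variables $\xi_j$ and $\xi_j\xi_l$, for $j<l$, are centered and orthonormal. Therefore
$$\begin{aligned}\operatorname{Var}(z_a^\top Az_b)&\le2\|F_b^\top Aw_a\|^2+2\|F_a^\top Aw_b\|^2+2\|F_a^\top AF_b\|_F^2\\&\le4\delta\big(\|Aw_a\|^2+\|Aw_b\|^2+\|AF_b\|_F^2\big).\end{aligned}$$
Averaged over the family, this is at most $8\delta s^2$. Summing over the $(m+1)^2$ entries gives
$$\mathbb E\|\Theta-\mathbb E\Theta\|_{\rm av}^2\le s^2\tau,\qquad\mathbb E\|\Delta\|_F^2\le\tau .\tag{3}$$
The second bound is the first one applied to the single matrix $I$.

*Step 2: normalization.* Let $H=\operatorname{avg}_i\hat\Theta_i^2$. Since $\hat Z\hat Z^\top\preceq I$, we have $H\preceq s^2I$. For every symmetric $T$, it follows that
$$\big|\operatorname{avg}_i\operatorname{tr}(\hat\Theta_iT\hat\Theta_iT)\big|\le\|\hat\Theta T\|_{\rm av}^2=\operatorname{tr}(THT)\le s^2\|T\|_F^2 .\tag{4}$$
Let $E=G^{1/2}-I$. For $t\ge0$, both $|\sqrt t-1|$ and $(\sqrt t-1)^2$ are at most $|t-1|$. Hence $\|E\|_F$ and $\|E^2\|_F$ are at most $\|\Delta\|_F$. Moreover,
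$$\Theta_i-\hat\Theta_i=E\hat\Theta_i+\hat\Theta_iE+E\hat\Theta_iE .$$
Apply (4) with $T=E$ to the first two terms and with $T=E^2$ to the third. This gives $\|\Theta-\hat\Theta\|_{\rm av}\le3s\|\Delta\|_F$. Together with (3), we obtain
$$\big(\mathbb E\|\hat\Theta-\mathbb E\Theta\|_{\rm av}^2\big)^{1/2}\le4s\sqrt\tau .\tag{5}$$

*Step 3: the distributional variance.* Take the family in (2), with $s=\sigma$. Since $\Theta_i=G^{1/2}\hat\Theta_iG^{1/2}$,
$$\|\Theta\|_{\rm av}^2=\|\hat\Theta\|_{\rm av}^2+2\operatorname{tr}(H\Delta)+\operatorname{avg}_i\operatorname{tr}(\hat\Theta_i\Delta\hat\Theta_i\Delta).\tag{6}$$
Let primes denote an independent copy. Then $\mathbb E\operatorname{tr}(H'\Delta)=0$, and
$$H-H'=\operatorname{avg}_i\big[\hat\Theta_i(\hat\Theta_i-\hat\Theta_i')+(\hat\Theta_i-\hat\Theta_i')\hat\Theta_i'\big].$$
By Cauchy–Schwarz and (3)–(5),
$$|\mathbb E\operatorname{tr}(H\Delta)|\le2\sigma\,\mathbb E\big[\|\Delta\|_F\,\|\hat\Theta-\hat\Theta'\|_{\rm av}\big]\le2\sigma\cdot\sqrt\tau\cdot8\sigma\sqrt\tau=16\sigma^2\tau .$$
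Taking expectations in (6), and using (3) and (4), yields
$$\mathbb E\,\mathbb V_2(\hat U)\le\mathbb E\|\Theta\|_{\rm av}^2+33\sigma^2\tau\le\|\mathbb E\Theta\|_{\rm av}^2+34\sigma^2\tau .$$
Here $\|\mathbb E\Theta\|_{\rm av}^2$ is the first term of $\mathcal J(w,W)$.

*Step 4: the label term.* Take the single matrix $\operatorname{diag}(0,M)$, with $s=\|M\|$. Then $\operatorname{tr}\Theta=\operatorname{tr}\hat\Theta+\operatorname{tr}(\hat\Theta\Delta)$. By (3) and (5),
$$|\mathbb E\operatorname{tr}(\hat\Theta\Delta)|=|\mathbb E\operatorname{tr}((\hat\Theta-\mathbb E\Theta)\Delta)|\le4\|M\|\tau .$$
Here $-\mathbb E\operatorname{tr}\Theta$ is the second term of $\mathcal J(w,W)$. Combining Steps 3 and 4 gives $\mathbb EJ_2(\hat U)\le\mathcal J(w,W)+38\Lambda\tau$. ∎

*Proof of Theorem 1.* Let $J^*=\min J_2$. Since $0\le\mathbb V_2\le(m+1)\sigma^2$, we have $|J^*|\le(2m+1)\Lambda$. The algorithm therefore tries some level $\ell\in[J^*+\varepsilon/4,J^*+\varepsilon/2]$. At that level, Lemmas 6 and 7 produce a transformation with
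$$J_2\le J^*+\varepsilon/2+0.304\,\varepsilon .$$
There are $O(m\Lambda/\varepsilon)$ levels and $2^{O(\Lambda m^3/\varepsilon)}$ centers per level. Each center requires a convex program of polynomial size and polynomially many matrix decompositions.

As is customary, we have described these operations in exact arithmetic. They can be performed to accuracy $2^{-t}$ in time polynomial in $t$ and the input size (Grötschel et al., 1988), and both the cost budget and the final error bound have slack for such errors. The required interior-point condition holds at the level $\ell$ above. Indeed, $\mathcal K_\ell$ contains a relative ball of radius $1/\mathrm{poly}(d,\Lambda,1/\varepsilon)$ around a mixture of an optimal $(u,uu^\top)$ with $(0,I/d)$. At other levels, the solver is stopped after the same time bound. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 3

A not-all-equal (NAE) clause consists of three literals on distinct variables. It is violated when all three have the same value. We use the following standard consequence of the PCP theorem (Arora et al., 1998).

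**Fact.** *There are an integer $D$ and a constant $\eta>0$ with the following property. For NAE formulas on $n$ variables, each occurring at most $D$ times, it is NP-hard to distinguish satisfiable formulas from* far *formulas, in which every assignment violates at least $\eta n$ clauses. Under Gap-ETH, this cannot be done in time $2^{o(n)}$.*

The usual reduction from gap 3SAT has linear size, which gives both claims:

1. Replace $x\vee y\vee z$ by $\mathrm{NAE}(x,y,w)$ and $\mathrm{NAE}(\neg w,z,f)$, where $w$ is new and $f$ is a global variable representing false.
2. Give each occurrence of a variable its own copy, and join the copies by equalities along a constant-degree expander (Papadimitriou and Yannakakis, 1991).
3. Express $x=y$ by $\mathrm{NAE}(x,\neg y,w)$ and $\mathrm{NAE}(x,\neg y,\neg w)$, where $w$ is new.

Associate with a formula the vectors $a_1,\dots,a_T\in\{0,\pm1\}^n$. The first $n$ are the standard basis vectors, and the others are the signed incidence vectors of the clauses. Thus $n\le T\le(1+D)n$. An assignment $x\in\{\pm1\}^n$ is satisfying exactly when $|\langle a_t,x\rangle|=1$ for all $t$.

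**Lemma 8.** *Let $\theta=\eta/(D(1+D))$. If the formula is far, then for every $x\in\mathbb R^n$ and $r>0$, at least $\theta T$ indices satisfy*
$$\big||\langle a_t,x\rangle|-r\big|\ge r/4.$$

*Proof.* Call these indices bad. Consider a clause violated by the assignment $\operatorname{sign}x$, with zeros assigned arbitrarily. If none of its variables is bad, its three terms have the same sign and magnitude greater than $3r/4$. The clause itself is then bad. Each bad index accounts for at most $D$ violated clauses, so there are at least $\eta n/D\ge\theta T$ bad indices. ∎

*Proof of Theorem 2.* Take the rows of a Hadamard matrix and their negatives, truncated to $T$ columns. This gives at most $4T$ vectors $s\in\{\pm1\}^T$ with $\operatorname{avg}s=0$ and $\operatorname{avg}ss^\top=I$.

Put $\alpha=1/(2D+4)$ and $\bar s=\frac1n\sum_ts_t$. In the domain indexed by $s$, choose $t$ with probability
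$$\frac1T\Big(1+\alpha\big(s_t-\bar s\,\mathbf 1[t\le n]\big)\Big),$$
and output $X=\pm a_t$ with a uniform sign. These probabilities sum to one, and the pooled law of $t$ is uniform. Since $|\bar s|\le1+D$, the densities lie in $[\frac12,\frac32]$. The probabilities have a common denominator of size $O(n^2)$, so each domain is the empirical distribution of a polynomial-size sample. The dimension is $d=n$.

If $x$ is a satisfying assignment, then $\langle x,X\rangle$ is uniform on $\{\pm1\}$ in every domain. This is case 1.

Now let the formula be far, let $\langle x,X\rangle$ be a unit feature, and put $r^2=\|x\|^2/n$. From
$$n\le T=\sum_t\langle a_t,x\rangle^2\le(1+3D)\|x\|^2$$
we get $r^2\ge1/(1+3D)$. In domain $s$, the feature has mean zero and second moment
$$1+\frac\alpha T\sum_ts_t\big(\langle a_t,x\rangle^2-r^2\big).$$
Using $\operatorname{avg}ss^\top=I$ and Lemma 8, we obtain
$$\mathbb V_2=\frac{\alpha^2}{T^2}\sum_t\big(\langle a_t,x\rangle^2-r^2\big)^2\ge\frac{\alpha^2\theta r^4}{16T}\ge\frac cn$$
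for a constant $c>0$. This is case 2.

Accuracy $\varepsilon=c/(3n)$ separates the cases. An algorithm running in time $2^{o(1/\varepsilon)}\,\mathrm{poly}$ would therefore solve the problem in the Fact in time $2^{o(n)}$. ∎

*Proof of Corollary 3.* In domain $i$, a unit feature has law $\mathcal N(0,v_i)$ with $v_i\in[0,2]$. The Fourier representation of $\kappa$ gives
$$\|\mu_i-\mu_j\|^2=\mathbb E_{\omega\sim\mathcal N(0,1)}\big(e^{-v_i\omega^2/2}-e^{-v_j\omega^2/2}\big)^2 .$$
By the mean value theorem, this lies between $c_0(v_i-v_j)^2$ and $\frac34(v_i-v_j)^2$, where $c_0=\frac14\mathbb E[\omega^4e^{-2\omega^2}]>0$. A variance is half the mean squared pairwise distance, so
$$c_0\mathbb V_2\le\mathbb V_\kappa\le\tfrac34\mathbb V_2 .$$
Theorem 1 needs only the moment matrices and applies with $\Lambda\le2$. This proves the upper bound. For the lower bound, replace each domain in Theorem 2 by the centered Gaussian with the same covariance, which leaves $\mathbb V_2$ unchanged. ∎

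## Appendix C. Proof of Theorem 4

We reduce from Multicolored Clique, which is W[1]-hard in the number of colors $k$ (Fellows et al., 2009). The input is a properly $k$-colored graph, and the question is whether it has a clique with one vertex of each color. Assume $k\ge3$, and label the vertices by distinct strings in $\{0,1\}^\ell$, with $2^\ell$ at most twice their number.

**Tests.** The input space has one coordinate for each edge and an additional coordinate $0$. The edges form $L=\binom k2$ blocks, according to the colors of their endpoints. A *test* is a form $\sum_va_vu_v^j$ with $a_v\in\{0,\pm1\}$ and degree $j\in\{2,3\}$. We use two kinds of groups, each containing $2^\ell$ tests.

1. For each block $B$ and each $j\in\{2,3\}$, take $2^\ell$ copies of
$$\sum_{e\in B}u_e^j-u_0^j .$$
2. For distinct blocks $B,B'$ sharing a color $c$, take the tests
$$\sum_{e\in B}(-1)^{y\cdot e_c}u_e^2-\sum_{e\in B'}(-1)^{y\cdot e_c}u_e^2,\qquad y\in\{0,1\}^\ell,$$
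where $e_c$ is the endpoint of $e$ with color $c$.

There are at most $k^3$ groups.

**Domains.** Let $\zeta$ equal $3$ with probability $1/4$ and $-1$ otherwise. For $r,s\in\{0,\pm1\}$, let $\nu_{r,s}$ be the law of an independent sum of $1+s$ uniform signs, $1+r$ copies of $\zeta$, and $1-r$ copies of $-\zeta$. It has mean zero, variance $7+s$ and third moment $12r$. All its cumulants are affine in $(r,s)$, and it can be sampled with six random bits.

For each test and each sign $\pm$, create a domain with $q$-wise independent coordinates. Coordinate $v$ has law $\nu_{0,\pm a_v}$ for a quadratic test and $\nu_{\pm a_v,0}$ for a cubic test. To generate the bits, evaluate a random polynomial of degree less than $q$ over a binary field with $\Theta(\max\{d,64\})$ elements. This gives a sample of polynomial size.

The pooled covariance is $7I$, so unit features have the form $\langle u,X\rangle/\sqrt7$ with $\|u\|=1$. Each domain has covariance at most $8I$, so $\Lambda\le8/7$. Up to order $q$, the moments of a feature equal those obtained with fully independent coordinates. The coordinates are centered and bounded, so Hoeffding's inequality gives the moment bound $C_q$.

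**A clique gives $\mathbb V_p=0$.** Set $u_v=(L+1)^{-1/2}$ on coordinate $0$ and on the clique edges, and zero elsewhere. On this support, every test has one coefficient $+1$, one coefficient $-1$, and all others zero. Hence $\sum_va_vu_v^j=0$ for every $j\ge1$.

For $j\le q$, the $j$-th cumulant of $\langle u,X\rangle$ is a domain-independent term plus a multiple of this sum. All moments up to order $q\ge p$ therefore agree across domains.

**A small $\mathbb V_p$ gives a clique.** We have $\mathbb V_p=\sum_{j=1}^p\binom pj\operatorname{Var}_i(m_{ij})$, where $m_{ij}$ is the $j$-th moment of the feature in domain $i$. A quadratic test with value $t$ gives second moment $1\pm t/7$ and third moment zero. A cubic test with value $t$ gives second moment one and third moment $\pm12t/7^{3/2}$. Thus $\mathbb V_p$ is at least $1/20$ of the mean square of all tests.

Put
$$\beta=\tfrac1{20}(2L+2)^{-3/2},\qquad\varepsilon=\beta^2/(20k^3),$$
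and suppose that $\mathbb V_p<\varepsilon$. Every group then has mean square less than $\beta^2$.

Let $h=|u_0|$. The quadratic tests of the first kind give $1\le(L+1)h^2+L\beta$, so $h^2\ge1/(2L+2)$. Consequently $\beta\le h^3/20\le h^2/20$, and every block satisfies
$$\sum_{e\in B}u_e^2\le1.05h^2,\qquad\Big|\sum_{e\in B}u_e^3\Big|\ge0.95h^3 .$$
Each block therefore contains an edge with $u_e^2\ge(0.95/1.05)^2h^2>0.8h^2$. Select this edge. The other edges of the block have total squared weight at most $0.25h^2$.

For blocks $B,B'$ sharing a color $c$, let $w_B(v)=\sum_{e\in B:\,e_c=v}u_e^2$. By Parseval's identity, the mean square of their group is $\sum_v(w_B(v)-w_{B'}(v))^2$. If their selected edges had different endpoints of color $c$, one of these differences would be at least $0.55h^2>\beta$, which is impossible. The selected edges therefore agree at every color and form a clique.

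The reduction takes polynomial time, and $\varepsilon$ depends only on $k$. An algorithm running in time $f(\varepsilon)\,\mathrm{poly}$ would thus put Multicolored Clique in FPT. ∎

## Appendix D. Proof of Theorem 5

We use the vectors $a_t$ of Appendix B and work in $\mathbb R^{1+n}$, with an additional basis vector $e_0$. Let $Q_1$ be the law of $\pm(0,a_t)$, with uniform $t$ and a uniform sign. Let $Q_0$ be the uniform law on $\pm e_0$.

Define coefficients $c_0,\dots,c_q$, normalized so that $\sum_j|c_j|=1$, by
$$\sum_{j=0}^qc_jy^j\ \propto\ \prod_{l=1}^q(1-2^{-l}y).$$
Fix an integer $L$ with $L^2\ge4^q/\gamma$. In particular, $L>2^q$.

**Domains.** The two domains, indexed by $\pm$, are generated as follows.

1. Choose $j$ with probability $|c_j|$.
2. Draw $Z'$ from $Q_1$ with probability $\frac12\pm\frac14\operatorname{sign}c_j$, and from $Q_0$ otherwise. Put $Z=2^jZ'$.
3. Draw an independent uniform label $Y\in\{\pm1\}$ and set $X=LYe_0+Z$.

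Both domains are empirical distributions of samples of size $O(n)$. Both satisfy $Y=\operatorname{sign}X_0$, and their densities with respect to the pooled distribution lie in $[\frac12,\frac32]$.

For any function $g$, the difference between the two expectations of $g(Z)$ is
$$\frac12\sum_jc_j\int g(2^jz)\,d(Q_1-Q_0)(z).\tag{7}$$
Since $\sum_jc_j2^{jl}=0$ for $1\le l\le q$, this vanishes for all polynomials of degree at most $q$. The moments of $Z$, and hence those of $X$, agree up to order $q$.

The feature $b(X)=\langle(x_0,x),X\rangle$ satisfies $\mathbb E[b|Y]=Lx_0Y$. Its pooled variance is
$$L^2x_0^2+\frac v2\Big(x_0^2+\frac1T\sum_t\langle a_t,x\rangle^2\Big),\qquad v=\sum_j|c_j|4^j\in[1,4^q].\tag{8}$$

**Satisfiable formulas.** Take $x_0=1$ and a satisfying assignment $x$. Both $Q_0$ and $Q_1$ project to the uniform law on $\{\pm1\}$. Hence $b$ has the same distribution in both domains, and $\operatorname{sign}b=Y$. After rescaling to unit variance,
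$$R(b)=\frac{L^2}{L^2+v}\ge1-\gamma .$$

**Far formulas.** Let $b$ be a unit feature with $R(b)=L^2x_0^2\ge\gamma$. Let $\nu$ be the law of $\pm\langle a_t,x\rangle/x_0$, with uniform $t$ and a uniform sign, and let $F=\{z:||z|-1|\ge1/4\}$. By (8) and Lemma 8,
$$\frac{\sqrt\gamma}L\le|x_0|\le\frac1L,\qquad\int z^2\,d\nu\le\frac{2L^2}\gamma,\qquad\nu(F)\ge\theta .\tag{9}$$

Let $\mathcal C$ be the set of all pairs $(x_0,\nu)$ satisfying (9), where $\nu$ ranges over probability measures on $\mathbb R$. This set does not depend on the formula or on $n$. It is compact under weak convergence: the moment bound gives tightness and is preserved in the limit, and the last condition is preserved because $F$ is closed.

The two laws of $b$ are obtained from $(x_0,\nu)$ by fixed mixtures, dilations and shifts, followed by multiplication by $x_0$. These operations are weakly continuous. Since $\kappa$ is bounded and continuous, $\mathbb V_\kappa$ is a fixed continuous function on $\mathcal C$. It remains to show that this function has no zero.

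Suppose that it vanishes at $(x_0,\nu)$. As $\kappa$ is characteristic, the two laws of $b/x_0$ coincide. Put $\psi(\omega)=\int e^{\mathrm i\omega z}d\nu(z)-\cos\omega$. Comparing characteristic functions as in (7) gives
$$\cos(L\omega)\sum_jc_j\psi(2^j\omega)=0\qquad\text{for all }\omega .$$
The zeros of the cosine are isolated, so by continuity the sum vanishes everywhere. With $(\mathcal D\psi)(\omega)=\psi(2\omega)$, this says
$$\prod_{l=1}^q(I-2^{-l}\mathcal D)\,\psi=0 .$$
The operator $\mathcal D$ preserves the supremum norm, so each factor is injective on bounded functions. Thus $\psi=0$, and $\nu$ is uniform on $\{\pm1\}$. This contradicts $\nu(F)\ge\theta$.

The minimum of $\mathbb V_\kappa$ on $\mathcal C$ is therefore a positive constant $\varepsilon$, depending only on $\kappa$, $q$ and $\gamma$. Satisfiable formulas give case 1 and far formulas give case 2, so the Fact in Appendix B completes the proof. ∎
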